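\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[The Complexity of Finite Termination]{The Complexity of Finite Termination for
Variational Inequalities with Weak Sharp Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Variational inequalities; Weak sharp solutions; Weak sharp minima;
Finite termination; Oracle complexity; Wills functional.}
\subjclass[2020]{49J40; 90C33; 90C25; 90C60; 52A40}

\begin{abstract}
We determine, up to absolute constants, how many evaluations a deterministic method needs
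to find an exact solution of a Lipschitz monotone variational inequality with a weakly
sharp solution set. Let $\kappa=LD/\alpha$, where $L$ is the Lipschitz constant, $D$ the
diameter of the feasible set and $\alpha$ the modulus of weak sharpness. On polytopes with
$m$ vertices in a Hilbert space, the worst-case number is of order
$\min\{\kappa,(\kappa\log(1+m^2/\kappa))^{1/2}\}$, for all $\kappa\ge1$ and $m\ge2$.
For weak sharp minima of smooth convex functions it is of order
$\min\{\kappa^{1/2},(\kappa\log(1+m^3/\kappa))^{1/3}\}$. The solution need not be unique.
We also show that methods which access the feasible set only by projections do not attain
these bounds, and that for a unique solution the exponent $1/2$ is attained in every norm.
\end{abstract}

\maketitle

\section{Introduction}

Weak sharpness was introduced by Burke and Ferris \cite{BF93} for minimization problems
and by Marcotte and Zhu \cite{MZ98} for variational inequalities. Under this condition
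many algorithms reach an exact solution after finitely many steps, see, e.g.,
\cite{MZ98,MX13,XZ05}. Al-Homidan, Ansari and Nguyen \cite{AAN17} estimated the number of
these steps. If the mapping is monotone, the modulus is $\alpha$ and the initial distance
to the solution set is at most $D$, their bound for the exact proximal point method with
step size $a$ is $D^2/(a\alpha)^2+1$. For an $L$-Lipschitz mapping and $a=1/L$ this is
$\kappa^2+1$, where $\kappa=LD/\alpha$. Under further assumptions, they also gave a bound
quadratic in $D/\alpha$ for the gradient projection method. These results raise the
question of how soon \emph{any} method can terminate.

In this paper, we answer this question for deterministic methods. Let
$\mathcal N_{\rm VI}(\kappa,m)$ be the worst-case number of evaluations needed to solve a
weakly sharp monotone variational inequality exactly on a polytope with at most $m$
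vertices. Let $\mathcal N_{\min}(\kappa,m)$ be the same number for weak sharp minima of
smooth convex functions. We prove in Theorem \ref{MAIN} that, up to absolute constants,
\begin{equation}\label{RATES}
\begin{aligned}
\mathcal N_{\rm VI}(\kappa,m)&\asymp
\min\Big\{\kappa,\ \big(\kappa\log(1+m^2/\kappa)\big)^{1/2}\Big\},\\
\mathcal N_{\min}(\kappa,m)&\asymp
\min\Big\{\kappa^{1/2},\ \big(\kappa\log(1+m^3/\kappa)\big)^{1/3}\Big\}.
\end{aligned}
\end{equation}
The first terms in the minima are attained by the extragradient method and by a restarted
accelerated gradient method. They are optimal on general convex sets. For methods which
access the feasible set only by projections, they are optimal already when $m\ge\kappa$
(Theorem \ref{PROJ}). The second terms require new methods. For a unique solution, we also
give an elementary method which uses $O(\sqrt\kappa\log m)$ evaluations in an arbitrary
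norm (Theorem \ref{ELIM}).

The closest earlier results concern approximate solutions. Mart\'inez-Rubio et al.\
\cite{MBGM26,MG26} and Loginov et al.\ \cite{LGD26} combined deep cuts with slowly moving
centers of nested convex sets \cite{BKLLS20}. On the $\ell_1$ ball with Euclidean
smoothness, and up to logarithms, $T$ evaluations give an error $T^{-3}$ for minimization
\cite{LGD26,MBGM26} and a dual gap $T^{-2}$ for variational inequalities \cite{LGD26}. We
borrow from these works the idea of cutting deeply at a stable center. Their rates,
followed by a projection method, give termination with the exponents $2/3$ and $2/5$ in
place of our $1/2$ and $1/3$. For a unique solution one can do better by restarting on the
nearby vertices. A weakly sharp solution set, however, may be a large unknown face, and a
point close to it need not be close to any of its vertices. Our main tool is an error
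bound (Theorem \ref{EB}) which measures the size of the feasible set relative to that
face. It leads to a center of gravity method which loses no logarithmic factor.

\section{Preliminaries}

Let $H$ be a real Hilbert space with closed unit ball $\mathbb B$. For a closed convex set
$K$, we write $P_K$ for the projection, $T_K$ and $N_K$ for the tangent and normal cones,
and $K^\circ$ for the polar cone. The letters $c$ and $C$ denote positive absolute
constants which may change from line to line.

Unless stated otherwise, $X\subset H$ is a polytope with at most $m\ge2$ vertices and
diameter at most $D$, and $F:X\to H$ is monotone and $L$-Lipschitz. The \textit{variational
inequality problem} (VIP) asks for $z\in X$ such that
$$\ip{F(z)}{x-z}\ge0,\quad\text{for all }x\in X.$$
Its solution set $X^*$ is nonempty, compact and convex. We put $d(x):=\dist(x,X^*)$. By
monotonicity,
\begin{equation}\label{FLAT}
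\ip{F(z)}{z'-z}=0,\quad\text{for all }z,z'\in X^*.
\end{equation}
In the \textit{minimization case}, $F=\nabla f$ for a differentiable convex function $f$,
and $f^*:=\min_Xf$.

\begin{Definition}\label{DEFWS}
The set $X^*$ is weakly sharp with modulus $\alpha>0$ if
$$\alpha\mathbb B\subset F(z)+\bigcap_{x\in X^*}\big[T_X(x)\cap N_{X^*}(x)\big]^\circ,
\quad\text{for all }z\in X^*.$$
\end{Definition}

Since $F(X^*)$ is compact, such an $\alpha$ exists if and only if $X^*$ is weakly sharp in
the sense of \cite{MZ98}. When $F$ is constant on $X^*$, it is the modulus of
\cite{AAN17}. We put $\kappa:=LD/\alpha$ and assume that $\kappa\ge1$.

We use the oracle model of \cite{NY83}. A \textit{method} is deterministic and knows $X$,
$L$ and $\alpha$. It evaluates $F$ at points chosen from the previous answers, and then
outputs a point. In the minimization case an evaluation returns both $f$ and $\nabla f$.
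Only evaluations are counted, and we make no claim about arithmetic cost.

\begin{Definition}
$\mathcal N_{\rm VI}(\kappa,m)$ is the least $T$ such that, for every $X$ as above and in
every dimension, some method outputs a point of $X^*$ after at most $T$ evaluations
whenever $X^*$ is weakly sharp with modulus $\alpha$. The number
$\mathcal N_{\min}(\kappa,m)$ is defined likewise in the minimization case.
\end{Definition}

These numbers depend on $L,D,\alpha$ only through $\kappa$, because we may dilate the
space and multiply $F$ by a positive constant.

We recall two classical facts. First, if $g$ is a proper closed convex function and
$\mu>0$, the \textit{Moreau envelope} $x\mapsto\min_z\{g(z)+\|x-z\|^2/(2\mu)\}$ is convex.
Its gradient is $(x-z)/\mu$, where $z$ is the minimizer, and is $1/\mu$-Lipschitz. The
second fact is the equivalence of the first and fourth moments given by Borell's lemma.

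\begin{Lemma}{\rm\cite{B74}}\label{BORELL}
There is an absolute constant $C_0\ge1$ such that, if $\mu$ is a probability measure on
$\R^n$ with a log-concave density and $\zeta$ is an affine function with
$\int\zeta\,d\mu=0$, then $(\int\zeta^4d\mu)^{1/4}\le C_0\int\max\{\zeta,0\}\,d\mu$.
\end{Lemma}

We fix $c_0:=(4C_0)^{-4/3}$.

\section{Error Bounds for Weak Sharp Solutions}

We begin with a standard reformulation, in the spirit of \cite[Theorem 3.1]{AAN17}.

\begin{Lemma}\label{CHAR}
$X^*$ is weakly sharp with modulus $\alpha$ if and only if
\begin{equation}\label{WS}
\ip{F(z)}{x-z}\ge\alpha\,d(x),\quad\text{for all }z\in X^*,\ x\in X.
\end{equation}
In this case $X^*$ contains a vertex of $X$.
\end{Lemma}

\begin{proof}
Definition \ref{DEFWS} says that $\ip{F(z)}{v}\ge\alpha\|v\|$ for all $z,z'\in X^*$ and
$v\in T_X(z')\cap N_{X^*}(z')$. Taking $z'=P_{X^*}(x)$ and $v=x-z'$, and using
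(\ref{FLAT}), we get (\ref{WS}). Conversely, for such $z'$ and $v$ and small $t>0$, the
point $x=z'+tv$ lies in the polytope $X$ and $d(x)=t\|v\|$. So (\ref{WS}) and (\ref{FLAT})
give $\ip{F(z)}{v}\ge\alpha\|v\|$. Finally, the left side of (\ref{WS}) attains its minimum
$0$ at a vertex, and $d$ vanishes there.
\end{proof}

From now on we assume (\ref{WS}). In the minimization case it is equivalent to the
condition $f-f^*\ge\alpha d$ on $X$ of \cite{BF93}. Only the component of $F$ parallel to
the affine hull of $X$ matters, so we may take $H=\R^n$.

For a nonempty compact convex set $K$ and a continuous convex function $\phi:K\to\R$, we
define
$$w_{K,\phi}(\xi):=(2\pi)^{-n/2}\max_{z\in K}e^{-\phi(z)-\|\xi-z\|^2/2},\qquad
\Psi_K(\phi):=\log\int_{\R^n}w_{K,\phi}.$$
The number $e^{\Psi_K(0)}$ is the Wills functional of $K/\sqrt{2\pi}$, see \cite{H75}. The
function $w_{K,\phi}$ is log-concave. The functional $\Psi_K$ is nonincreasing in $\phi$,
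and convex in $\phi$ by H\"older's inequality. Moreover, $\Psi_K(\phi)\ge-\min_K\phi$, and
$\Psi_K(\phi+t)=\Psi_K(\phi)-t$ for $t\in\R$. Completing the square gives
\begin{equation}\label{TILT}
\int e^{\ip{u}{\xi-x}}w_{K,\phi}(\xi)\,d\xi
=\exp\Big(\tfrac12\|u\|^2+\Psi_K\big(\phi-\ip{u}{\cdot-x}\big)\Big),
\quad\text{for all }u,x\in\R^n.
\end{equation}
We write $\Psi:=\Psi_X$ and $\omega:=\Psi_{X^*}(0)\ge0$. The number $\omega$ is unknown to
a method. We denote by $b(\phi)$ the barycenter of $w_{X,\phi}$. By (\ref{TILT}) and
Jensen's inequality, $\ip{u}{b(\phi)}\le\frac12\|u\|^2+\max_X\ip{u}{\cdot}$. Letting
$u\to0$ along rays, we see that $b(\phi)\in X$.

The function $\Lambda(u):=\Psi(-\ip{u}{\cdot})$ is convex and satisfies
$0\le\Lambda(u)-\max_X\ip{u}{\cdot}\le\Psi(0)$. Hence
$$h(y):=\inf_{u\in\R^n}\{\Lambda(u)-\ip uy\}$$
is concave and upper semicontinuous, equals $-\infty$ outside $X$, and satisfies
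$0\le h\le\Psi(0)$ on $X$. It depends only on $X$. By the Fenchel--Moreau theorem,
\begin{equation}\label{DUAL}
\Psi(\ell)=\max_X\,(h-\ell),\quad\text{for every affine function }\ell.
\end{equation}

For $a>0$, put $\tau(a):=\sqrt{2\log(e+m/a)}$. Then $\tau$ is decreasing, $\tau^2\ge2$, and
\begin{equation}\label{TAU}
me^{-\tau(a)^2/2}\le a,\qquad\tau(2^{-j}a)\le\sqrt{j+1}\,\tau(a)\quad\text{for all }j\ge0.
\end{equation}

\begin{Lemma}\label{REL}
Let $A$ be a nonempty compact convex set and $\ell$ be an affine function with
$\ell(v)\ge\dist(v,A)$ at every vertex $v$ of $X$. Then
$\Psi(\tau(a)\ell)\le\Psi_A(0)+a$ for all $a>0$.
\end{Lemma}

\begin{proof}
Write $\tau=\tau(a)$ and list the vertices as $v_1,\dots,v_m$, with repetitions if
necessary. Choose unit vectors $q_i$ with $v_i-P_A(v_i)=\dist(v_i,A)q_i$. For
$0\le i\le m$, let
$$V_i(\xi):=\min\Big\{\tau\sum_{j\le i}s_j+\tfrac12\Big\|\xi-z-\sum_{j\le i}s_jq_j\Big\|^2:
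z\in A,\ s_j\ge0\Big\}.$$
Each $V_i$ is a nonnegative Moreau envelope, so it is convex with a $1$-Lipschitz gradient.
Also $V_i(\xi)=\min_{s\ge0}\{V_{i-1}(\xi-sq_i)+\tau s\}$.

A convex combination $y=\sum\lambda_iv_i$ can be written as $z+\sum s_iq_i$ with $z\in A$
and $s_i=\lambda_i\dist(v_i,A)$, and then $\sum s_i\le\ell(y)$. Thus
$w_{X,\tau\ell}\le(2\pi)^{-n/2}e^{-V_m}$, while $w_{A,0}=(2\pi)^{-n/2}e^{-V_0}$. By
(\ref{TAU}), it is enough to show that
\begin{equation}\label{ONE}
\int e^{-V_i}\le\big(1+e^{-\tau^2/2}\big)\int e^{-V_{i-1}}.
\end{equation}

We prove this on each line parallel to $q_i$. Let $g(t)=V_{i-1}(\xi+tq_i)$ and
$\tilde g(t)=V_i(\xi+tq_i)$. If $g'<\tau$ everywhere, then $\tilde g=g$. Otherwise, since
$g\ge0$, there is $t_0$ with $g'(t_0)=\tau$. Then $\tilde g=g$ on $(-\infty,t_0]$ and
$\tilde g(t)=g(t_0)+\tau(t-t_0)$ for $t\ge t_0$. Therefore
$$\int e^{-\tilde g}\le\int e^{-g}+e^{-g(t_0)}/\tau.$$
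On the other hand, $g(t_0+s)\le g(t_0)+\tau s+s^2/2$ for all $s\in\R$, so
$\int e^{-g}\ge\sqrt{2\pi}\,e^{\tau^2/2-g(t_0)}$. These two inequalities and Fubini's
theorem give (\ref{ONE}).
\end{proof}

\begin{Theorem}\label{EB}
For every $a>0$,
\begin{itemize}
\item[{\rm(a)}] $\Psi(0)\le\tau(a)D+a$;
\item[{\rm(b)}] $\displaystyle\ip{F(z)}{y-z}\ge\frac{\alpha}{\tau(a)}\big(h(y)-\omega-a\big)$
for all $z\in X^*$ and $y\in X$.
\end{itemize}
\end{Theorem}

\begin{proof}
For (a), apply Lemma \ref{REL} with $A$ a single vertex and $\ell\equiv D$. For (b), apply
it with $A=X^*$ and $\ell=\ip{F(z)}{\cdot-z}/\alpha$, and use (\ref{DUAL}).
\end{proof}

\begin{Remark}
Part (a) is close to McMullen's bound \cite{M91} for the Wills functional in terms of the
mean width. The lower bound in (\ref{WS}) depends on the whole unknown set $X^*$. The one
in (b) depends on $X^*$ only through the number $\omega$, and adding a constant to $\phi$
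does not move $b(\phi)$. This is why a method can use (b).
\end{Remark}

\section{Finite Termination Estimates}

In this section, we first prove an abstract result on the decrease of $\Psi$. After
recording what projection methods achieve, we apply it to the VIP and to the minimization
case. The last subsection treats arbitrary norms.

\begin{Lemma}\label{CUT}
Let $\phi$ be continuous and convex on $X$, and let $x=b(\phi)$. Let $K\subset X$ be
nonempty, compact and convex, and let $\psi\ge\phi$ be continuous and convex on $K$.
Suppose that, for some $u\in\R^n$ and $\varepsilon>0$,
$$\Psi_K\big(\psi-\ip{u}{\cdot-x}\big)\le\Psi_K(\psi)-\varepsilon.$$
Then $u\ne0$ and
$\Psi(\phi)-\Psi_K(\psi)\ge c_0\min\{1,\varepsilon,\varepsilon/\|u\|\}^{4/3}$.
\end{Lemma}

\begin{proof}
Clearly $u\ne0$. Let $\mu$ and $\nu$ have the densities $e^{-\Psi(\phi)}w_{X,\phi}$ and
$e^{-\Psi(\phi)}w_{K,\psi}$. Then $\mu$ is a probability measure and $\nu\le\mu$. If $\nu$
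has mass $1-r$, then $\Psi(\phi)-\Psi_K(\psi)=-\log(1-r)\ge r$. So we may assume that
$r^{3/4}\le1/(2C_0)$, and in particular $r\le1/2$.

Put $\zeta(\xi)=\ip{u}{\xi-x}/\|u\|$, $\delta=\varepsilon/\|u\|$ and
$M=(\int\zeta^4d\mu)^{1/4}$. Then $\int\zeta\,d\mu=0$, and
$\int|\zeta|\,d(\mu-\nu)\le Mr^{3/4}$ by H\"older's inequality. By (\ref{TILT}), the
hypothesis and the convexity of $\Psi_K$,
\begin{equation}\label{MGF}
\int e^{s\zeta}d\nu\le(1-r)e^{s^2/2-s\delta},\quad\text{for }0\le s\le\|u\|.
\end{equation}
Differentiating at $s=0$ gives $\int\zeta\,d\nu\le-(1-r)\delta$. Hence
\begin{equation}\label{MEAN}
\delta/2\le\int\zeta\,d(\mu-\nu)\le Mr^{3/4}.
\end{equation}
Now take $s=\min\{1,\|u\|\}$. Since $\max\{\zeta,0\}\le e^{s\zeta-1}/s$, it follows from
(\ref{MGF}) that $\int\max\{\zeta,0\}\,d\nu\le1/s$. Lemma \ref{BORELL} yields
$M\le C_0(1/s+Mr^{3/4})$, and so $M\le2C_0/s$. By (\ref{MEAN}),
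$r^{3/4}\ge s\delta/(4C_0)$. Finally, $s\delta=\min\{\varepsilon,\varepsilon/\|u\|\}$.
\end{proof}

\begin{Theorem}\label{ABS}
Let $\phi$ be continuous and convex on $X$, and let $x=b(\phi)$.
\begin{itemize}
\item[{\rm(a)}] If $\phi\le\omega$ on $X^*$, then $\Psi(\phi)\ge0$. If in addition
$\Psi(\phi)<c_0$, then $d(x)<1$.
\item[{\rm(b)}] Let $\ell$ be affine and $\lambda,\Gamma>0$. If
\begin{equation}\label{DEEP}
\ell(z)-h(z)+\frac{\|z-x\|^2}{2\lambda}\ge\Gamma-\Psi(\phi),\quad\text{for all }z\in X,
\end{equation}
then $\Psi(\phi)-\Psi(\max\{\phi,\ell\})\ge c_0\min\{1,\Gamma/2,\sqrt{\lambda\Gamma}\}^{4/3}$.
\end{itemize}
\end{Theorem}

\begin{proof}
(a) Take $K=X^*$ and $\psi\equiv\omega$. Then $\Psi(\phi)\ge\Psi_K(\psi)=0$. If
$d(x)\ge1$, the unit vector $u=(x-P_{X^*}(x))/d(x)$ satisfies $\ip{u}{\cdot-x}\le-1$ on
$X^*$. Lemma \ref{CUT} with $\varepsilon=1$ then gives $\Psi(\phi)\ge c_0$.

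(b) Put $\psi=\max\{\phi,\ell\}$. We may assume that $\Psi(\phi)-\Psi(\psi)\le\Gamma/2$.
Let $y$ minimize the left side of (\ref{DEEP}) over $X$, and let $u=(x-y)/\lambda$. The
optimality condition and (\ref{DEEP}) at $y$ give, for all $z\in X$,
$$\ell(z)-h(z)\ge\ell(y)-h(y)+\ip{u}{z-y}
\ge\Gamma-\Psi(\phi)+\tfrac\lambda2\|u\|^2+\ip{u}{z-x}.$$
Since $\psi\ge\ell$, it follows from (\ref{DUAL}) that
$$\Psi\big(\psi-\ip{u}{\cdot-x}\big)\le\Psi(\phi)-\Gamma-\tfrac\lambda2\|u\|^2
\le\Psi(\psi)-\varepsilon,\qquad\varepsilon:=\tfrac12\big(\Gamma+\lambda\|u\|^2\big).$$
We have $\varepsilon\ge\Gamma/2$ and $\varepsilon\ge\|u\|\sqrt{\lambda\Gamma}$, so Lemma
\ref{CUT} with $K=X$ completes the proof.
\end{proof}

\subsection{Projection Methods}

The next estimate follows from standard arguments. It also serves as the last stage of our
methods.

\begin{Lemma}\label{FIN}
Given $x_0\in X$ and $r\ge d(x_0)$, a point of $X^*$ can be found with at most
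$C(1+Lr/\alpha)$ evaluations and projections onto $X$. In the minimization case,
$C(1+\sqrt{Lr/\alpha})$ are enough.
\end{Lemma}

\begin{proof}
Put $\rho=\alpha/L$ and write $\bar x=P_{X^*}(x)$. We first show that if $x\in X$ and
$d(x)\le\rho/2$, then $y=P_X(x-F(x)/L)$ is a solution. By (\ref{FLAT}) and (\ref{WS}),
$\ip{F(\bar x)}{y-\bar y}\ge\alpha d(y)$. Also $\ip{\bar x-\bar y}{y-\bar y}\le0$. Thus
$$(\alpha-Ld(x))\,d(y)\le\ip{F(x)}{y-\bar y}\le L\ip{x-y}{y-\bar y}\le L(d(x)-d(y))\,d(y).$$
If $d(y)>0$, this gives $\rho\le2d(x)-d(y)<\rho$, a contradiction.

It remains to reach $d(x)\le\rho/2$. The extragradient step $y=P_X(x-F(x)/(2L))$,
$x^+=P_X(x-F(y)/(2L))$ of \cite{K76} satisfies the well-known inequality
$$\|x^+-z\|^2\le\|x-z\|^2-\tfrac34\|x-y\|^2-\tfrac1L\ip{F(y)}{y-z},
\quad\text{for all }z\in X.$$
Take $z=\bar x$. By monotonicity, (\ref{WS}) and $d(y)\ge d(x)-\|x-y\|$,
$$d(x^+)^2\le d(x)^2-\tfrac34\|x-y\|^2-\rho\,d(y)\le d(x)^2-\rho\,d(x)+\rho^2/3.$$
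So $d$ never increases, and it decreases by at least $\rho/6$ while $d(x)\ge\rho/2$. Hence
$\lceil6r/\rho\rceil$ steps are enough.

In the minimization case, $k$ steps of Nesterov's method \cite[Theorem 2]{N05}, each with
one evaluation and two projections, give $x\in X$ with
$\alpha d(x)\le f(x)-f^*\le2Lr^2/k^2$. Thus $\lceil2\sqrt{r/\rho}\,\rceil$ steps halve $r$.
We restart until $r\le\rho/2$ and sum a geometric series.
\end{proof}

\subsection{Barycentric Extragradient Method}

Rescale so that $L=1$, $D=\sqrt\kappa$ and $\alpha=1/D$. Start with $\phi_0\equiv0$. At
step $t=0,1,\dots$, put $\Psi_t=\Psi(\phi_t)$ and $x_t=b(\phi_t)$. If $\Psi_t<c_0$, apply
Lemma \ref{FIN} to $x_t$ with $r=1$ and stop. Otherwise, put
$\eta_t=\alpha/\tau(\Psi_t/2)$ and
\begin{equation}\label{BEM}
\begin{aligned}
y_t&=\argmin_{y\in X}\big\{\ip{F(x_t)}{y}-\eta_th(y)+\tfrac12\|y-x_t\|^2\big\},\\
\ell_t&=h(y_t)-\tfrac12\Psi_t+\eta_t^{-1}\ip{F(y_t)}{\cdot-y_t},\qquad
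\phi_{t+1}=\max\{\phi_t,\ell_t\}.
\end{aligned}
\end{equation}

\begin{Theorem}\label{UPVI}
The method (\ref{BEM}) outputs a point of $X^*$ after at most
$C\big(\kappa\log(e+m/\kappa^{1/2})\big)^{1/2}$ evaluations.
\end{Theorem}

\begin{proof}
By monotonicity and Theorem \ref{EB} (b) with $a=\Psi_t/2$, we have $\ell_t\le\omega$ on
$X^*$. As $\omega\ge0$, it follows that $\phi_t\le\omega$ on $X^*$ for all $t$. By Theorem
\ref{ABS} (a), $d(x_t)<1$ when $\Psi_t<c_0$. So the last stage finds a solution, with at
most $C\sqrt\kappa$ evaluations.

The function minimized in (\ref{BEM}) is $1$-strongly convex. Hence, for $z\in X$,
\begin{align*}
\ip{F(x_t)}{z-y_t}-\eta_t\big(h(z)-h(y_t)\big)+\tfrac12\|z-x_t\|^2
&\ge\tfrac12\|y_t-x_t\|^2+\tfrac12\|z-y_t\|^2\\
&\ge\ip{F(x_t)-F(y_t)}{z-y_t}.
\end{align*}
After division by $\eta_t$, this is (\ref{DEEP}) with $\ell=\ell_t$, $\lambda=\eta_t$ and
$\Gamma=\Psi_t/2$. Since $\Psi_t\ge c_0$, Theorem \ref{ABS} (b) gives
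\begin{equation}\label{DROP}
\Psi_t-\Psi_{t+1}\ge c\min\{1,\eta_t\Psi_t\}^{2/3}.
\end{equation}

Put $N=2D\tau(D)$. Then $\Psi_0\le N$ by Theorem \ref{EB} (a). If
$2^{-j-1}N<\Psi_t\le2^{-j}N$ for an integer $j\ge0$, then $\Psi_t/2\ge2^{-j-1}D$, and
(\ref{TAU}) gives $\eta_t\Psi_t\ge2^{-j}/\sqrt{j+2}$. By (\ref{DROP}), there are at most
$1+CN2^{-j/3}(j+2)^{1/3}$ such steps. Summing over $0\le j\le\log_2(N/c_0)$, we obtain at
most $CN$ steps, each with two evaluations.
\end{proof}

\begin{Remark}
The first line of (\ref{BEM}) is a regularized extragradient step \cite{K76,N04}. The
second point of an extragradient step is used for a deep cut in \cite{LGD26}, where the
depth is a prescribed accuracy. Here the depth adapts to the unknown solution set through
$h$.
\end{Remark}

\subsection{Accelerated Barycentric Method}

We turn to the minimization case. For $\beta>0$, a \textit{$\beta$-state} is a pair
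$(y,\phi)$, where $y\in X$ and $\phi\le\beta f$ is continuous and convex on $X$. Its
\textit{gap} is the computable number
$$G:=\beta f(y)-h(y)+\Psi(\phi).$$
The following alternative between a descent step and a cut follows the pattern of the
accelerated level methods in \cite{L15,LGD26,MBGM26}.

\begin{Lemma}\label{STEP}
Let $\gamma\in(0,1]$. From a $\beta$-state with known gap $G>0$, two evaluations produce a
$\beta$-state whose gap is known and is smaller by at least
$$c\min\big\{\gamma G,\ 1,\ G^{4/3},\ (G/(\beta L\gamma))^{2/3}\big\}.$$
\end{Lemma}

\begin{proof}
Put $x=b(\phi)$, $q=(1-\gamma)y+\gamma x$, $\lambda=1/(\beta L\gamma)$ and
$\ell=\beta(f(q)+\ip{\nabla f(q)}{\cdot-q})$. Then $\ell\le\beta f$. Let $E$ be the minimum
over $X$ of the left side of (\ref{DEEP}), attained at $z$. If $E\ge G/2-\Psi(\phi)$, we
replace $\phi$ by $\max\{\phi,\ell\}$ and apply Theorem \ref{ABS} (b) with $\Gamma=G/2$.

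Otherwise $E<\beta f(y)-h(y)-G/2$, and we replace $y$ by $y'=(1-\gamma)y+\gamma z$. Since
$y'-q=\gamma(z-x)$, we have $\beta f(y')\le\ell(y')+\gamma\|z-x\|^2/(2\lambda)$. By the
concavity of $h$,
$$\beta f(y')-h(y')\le(1-\gamma)\big(\beta f(y)-h(y)\big)+\gamma E
\le\beta f(y)-h(y)-\gamma G/2.$$
The evaluations are made at $q$ and $y'$.
\end{proof}

\begin{Theorem}\label{UPMIN}
In the minimization case, a point of $X^*$ can be found with at most
$C\big(\kappa\log(e+m/\kappa^{1/3})\big)^{1/3}$ evaluations.
\end{Theorem}

\begin{proof}
Multiply $f$ by a constant so that $\alpha D=1$ and $LD^2=\kappa$. Both products are
invariant under dilations of the space. For $i\ge0$, let $N_i>0$ be the unique solution of
$N_i^3=2^{-i}\kappa\,\tau(N_i)^2$, and put $N=N_0$. Since $\tau\ge1$ is decreasing,
$$\kappa^{1/3}\le N\le\big(\kappa\,\tau(\kappa^{1/3})^2\big)^{1/3}
\quad\text{and}\quad2^{-i/3}N\le N_i\le N.$$
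So it is enough to use $CN$ evaluations. By (\ref{TAU}), $N_i\le2^{-i/3}(i+1)^{1/3}N$, and
hence $\sum_iN_i\le CN$. By \textit{scale $i$} we mean that the space is dilated so that
$D=N_i/\tau(N_i)$. At this scale $L=2^iN_i$, and $0\le h\le\Psi(0)\le2N_i$ on $X$ by
Theorem \ref{EB} (a).

\textit{Step 1: we find $y$ with $f(y)-f^*\le1$.} A minimizer $y$ over $X$ of one
linearization of $f$ satisfies $f(y)-f^*\le LD^2/2=\kappa/2$. For
$i=\lfloor\log_2\kappa\rfloor,\dots,1,0$, suppose that $f(y)-f^*\le2^{i+1}$. Note that
$N_i\ge1$. At scale $i$, take
$$\beta=3N_i2^{-i},\qquad\phi\equiv\beta\big(f(y)-2^{i+1}\big),\qquad\gamma=1/N_i.$$
Then $G\le8N_i$ and $\beta L\gamma=3N_i$. While $G>N_i$, Lemma \ref{STEP} decreases $G$ by
at least $c$. So $G\le N_i$ after $CN_i$ evaluations. As $\Psi(\phi)\ge-\beta f^*$, we then
have $\beta(f(y)-f^*)\le G+h(y)\le3N_i$, that is, $f(y)-f^*\le2^i$. The total cost of this
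step is at most $CN$.

\textit{Step 2: we find a solution.} We stay at scale $0$, where $L=N$ and
$\alpha=\tau(N)/N$. Put $a_j=2^{-j}N$ and $\beta_j=2\tau(a_j)/\alpha$. Then $\beta_0=2N$
and, by (\ref{TAU}),
$$\beta_j\le2N\sqrt{j+1},\qquad\beta_j\le\beta_{j+1}\le\sqrt2\,\beta_j.$$
For a $\beta_j$-state, the function $\tilde\phi=\phi-\beta_jf^*+\omega$ is at most $\omega$
on $X^*$, so $\Psi(\tilde\phi)\ge0$. Theorem \ref{EB} (b) and the convexity of $f$ give
$h(y)\le\omega+a_j+\frac12\beta_j(f(y)-f^*)$. Therefore
\begin{equation}\label{SPLIT}
\tfrac12\beta_j\big(f(y)-f^*\big)+\Psi(\tilde\phi)\le G+a_j.
\end{equation}

Phase $j$ starts from a $\beta_j$-state with $G\le6a_j$. It applies Lemma \ref{STEP} with
$\gamma=\min\{1,2^{j/5}/N\}$ until $G\le a_j$. For phase $0$ we take
$\phi\equiv\beta_0(f(y)-1)$, which gives $G\le4N$. At the end of phase $j$, (\ref{SPLIT})
gives
$$f(y)-f^*\le4a_j/\beta_j\quad\text{and}\quad\Psi(\tilde\phi)\le2a_j.$$
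If $2a_j\ge c_0$, we add the constant $(\beta_{j+1}-\beta_j)(f(y)-4a_j/\beta_j)$ to $\phi$.
This yields a $\beta_{j+1}$-state with $G\le a_j+4(\sqrt2-1)a_j\le6a_{j+1}$, and the next
phase starts. If $2a_j<c_0$, then $x=b(\phi)=b(\tilde\phi)$ satisfies $d(x)<1$ by Theorem
\ref{ABS} (a). Since $L/\alpha\le N^2$, Lemma \ref{FIN} then finds a solution with $CN$
evaluations.

It remains to count the steps in the phases. In every phase that is run, $a_j\ge c_0/4$.
While $G>a_j$, we have
$$\gamma G\ge\min\{a_j,2^{-4j/5}\},\qquad
\frac{G}{\beta_jL\gamma}\ge\frac{2^{-6j/5}}{2\sqrt{j+1}}.$$
So each step decreases $G$ by at least $c\,2^{-4j/5}(j+1)^{-1/3}$, and phase $j$ has at
most $1+CN2^{-j/5}(j+1)^{1/3}$ steps. The sum over $0\le j\le\log_2(4N/c_0)$ is at most
$CN$.
\end{proof}

\subsection{Vertex Elimination Method}

In this subsection only, $X$ lies in an arbitrary normed space, $F$ takes values in the
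dual space, and $D$ and $L$ refer to these norms.

\begin{Theorem}\label{ELIM}
Suppose that $x^*\in X$ satisfies $\ip{F(x^*)}{x-x^*}\ge\alpha\|x-x^*\|$ for all $x\in X$.
Then $x^*$ can be found with at most $C\sqrt\kappa\,\log(1+m/\sqrt\kappa)$ evaluations.
\end{Theorem}

\begin{proof}
The point $x^*$ is a vertex and is the unique solution. One evaluation at a point tests
whether it is a solution. We keep a set $S$ of vertices containing $x^*$, starting with all
of them. In each round, choose a nonempty $U\subset S$ which maximizes
$|U|/\sqrt{1+L\diam(U)/\alpha}$, and let $\nu$ be the maximum. Then
$\nu\ge|S|/\sqrt{2\kappa}$. Put $R=\diam(U)$ and $\rho=LR/\alpha$. We show that two
evaluations either find $x^*$ or delete at least $\nu/160$ points from $S$.

If $\nu\le20$, we test one point of $S$. If $\rho<1$, we evaluate $F$ at some $x\in U$ and
test a minimizer of $\ip{F(x)}{\cdot}$ over $U$. If $x^*\in U$, this minimizer is $x^*$,
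because $\ip{F(x)}{v-x^*}\ge(\alpha-LR)\|v-x^*\|$ for $v\in U$. So we find $x^*$ or delete
all of $U$.

Now let $\nu>20$ and $\rho\ge1$. Let $x$ be the mean of $U$. Let $W$ consist of the
$\lceil\nu/20\rceil\le\nu/10$ points of $U$ with the largest values of $\ip{F(x)}{\cdot}$,
and let $y$ be the mean of $U\setminus W$. We delete every $v\in U$ with
$$\psi(v):=\ip{F(y)}{v-y}+\alpha\|v-y\|>0.$$
By monotonicity, $\psi(x^*)\le0$. If all of $W$ is deleted, we are done. So suppose that
$\psi(v_0)\le0$ for some $v_0\in W$. Since $\|x-y\|\le R|W|/|U|$, we have
$$|\ip{F(y)-F(x)}{v-y}|\le\tfrac1{10}\alpha R\sqrt{1+\rho},\quad\text{for all }v\in U.$$
For $v\in U\setminus W$ we also have $\ip{F(x)}{v}\le\ip{F(x)}{v_0}$, and therefore
$\psi(v)\le\frac65\alpha R\sqrt{1+\rho}$.

By the choice of $U$, at most $\nu\sqrt{1+\rho/2}<0.87|U|$ points of $U$ lie within
distance $R/4$ of $y$. As $|U\setminus W|\ge0.9|U|$, we obtain
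$$\sum_{v\in U\setminus W}\psi(v)=\alpha\sum_{v\in U\setminus W}\|v-y\|
\ge\tfrac3{400}\alpha R|U|.$$
Hence $\psi>0$ at no fewer than $\nu/160$ points.

Thus every unsuccessful round deletes at least $\max\{1,c|S|/\sqrt\kappa\}$ points. It
multiplies $|S|+\sqrt\kappa$ by at most $1-c/\sqrt\kappa$, and the bound follows.
\end{proof}

\begin{Remark}
On simplices with the $\ell_1$ norm there is no general $T^{-2}$ rate for approximate
solutions. Even matrix games need $\varepsilon^{-2/3}$ evaluations for accuracy
$\varepsilon$, up to logarithms \cite{KS24}. The exponent $1/2$ in Theorem \ref{ELIM} is
therefore an effect of sharpness.
\end{Remark}

\section{Optimality of the Estimates}

In this section, $p=2$ for the VIP and $p=3$ in the minimization case. Our instances are
defined on the whole space, and methods may evaluate them anywhere.

Fix integers $k,s\ge1$, and put $T=ks$ and $\theta=1/(6k\sqrt s)$. Let $I$ be a union of
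$k$ disjoint blocks of $2s$ indices each. Let $\mathcal A$ be the family of $s$-element
sets contained in one block. In the Euclidean space $\R^{I\cup\mathcal A}$, with basis
vectors $e_i$ and $e_A$, let $\Delta$ be the simplex with the vertices
$$v_A=e_A+s^{-1/2}\sum_{i\in A}e_i,\qquad A\in\mathcal A.$$
It has $k\binom{2s}{s}\le k4^s/2$ vertices and diameter at most $2$. For $x\in\Delta$, the
numbers $x_A$ are the barycentric coordinates and $\sum_{i\in I}x_i=\sqrt s$. Hence
\begin{equation}\label{SIMPLEX}
\max_{i\in I}x_i\ge3\theta,\qquad\|x-v_A\|\le2(1-x_A),\quad\text{for all }x\in\Delta.
\end{equation}

\begin{Lemma}\label{HARD}
If $4608\,k^ps^{p-1}\le\kappa$, then every method needs at least $T$ evaluations on $\Delta$
in the worst case.
\end{Lemma}

\begin{proof}
An instance is given by distinct indices $i_1,\dots,i_T\in I$ and a set $A\in\mathcal A$
containing none of them. Such a set exists for any $T$ indices, since some block has at
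least $s$ indices left. Define
$$\ell_0(x)=\dist(x,\Delta),\qquad\ell_j(x)=x_{i_j}\ \ (1\le j\le T),\qquad
\ell_{T+1}(x)=\theta(1-x_A/2),$$
and $M_j=\max\{\ell_0,\dots,\ell_j\}$. Comparing $x$ with $P_\Delta(x)$, we have
$\max_ix_i\ge3\theta-\ell_0(x)$ and $x_A\ge-\ell_0(x)$. Thus, for every $x$,
\begin{equation}\label{MASK}
\max\Big\{\ell_0(x),\max_{i\in I}x_i\Big\}\ge\theta+\tfrac13\ell_0(x)\ge\ell_{T+1}(x).
\end{equation}

\textit{The mapping for $p=2$.} Put $\lambda_j=M_j-M_{j-1}$, $Q(x)=x-P_\Delta(x)$ and
$$F(x)=Q(x)+\sum_{j=1}^{T+1}\lambda_j(x)\nabla\ell_j.$$
Fix $x,x'$ and write $[g]=g(x)-g(x')$ for any function $g$. Since $Q$ is firmly
nonexpansive and $\|Q\|=M_0$, we have
$\ip{[Q]}{x-x'}\ge\frac12\|[Q]\|^2+\frac12[M_0]^2$. The functions $\lambda_j$ and
$M_j-\ell_j$ are nonnegative and their product is zero. So $[\lambda_j][M_j-\ell_j]\le0$,
which gives
$$[\lambda_j][\ell_j]\ge[\lambda_j][M_j]
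=\tfrac12\big([\lambda_j]^2+[M_j]^2-[M_{j-1}]^2\big).$$
The vectors $\nabla\ell_1,\dots,\nabla\ell_{T+1}$ are orthogonal and have norm at most $1$.
Summing, we obtain
$$\ip{[F]}{x-x'}\ge\tfrac12\|[Q]\|^2+\tfrac12\sum_j[\lambda_j]^2\ge\tfrac14\|[F]\|^2.$$
Hence $F$ is monotone and $4$-Lipschitz. Moreover, $F(v_A)=-\theta^2e_A/4$. By
(\ref{SIMPLEX}), $\ip{F(v_A)}{x-v_A}\ge\theta^2\|x-v_A\|/8$ on $\Delta$. So $v_A$ is the
unique solution, the modulus is $\theta^2/8$, and $LD/\alpha=2304\,k^2s\le\kappa$.

\textit{The function for $p=3$.} We smooth a maximum as in \cite{GN15}. Put
$\varepsilon=\theta/(8T)$ and
$$g=\max_{0\le j\le T+1}(\ell_j-j\varepsilon),\qquad
f(x)=\min_z\big\{g(z)+\|x-z\|^2/\varepsilon\big\}.$$
Then $f$ is convex and $\nabla f$ is $16T/\theta$-Lipschitz. All pieces of $g$ are
$1$-Lipschitz, so the minimizer lies within distance $\varepsilon/2$ of $x$. Consequently,
dropping pieces whose values at $x$ are at most $g(x)-\varepsilon$ changes neither $f(x)$
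nor $\nabla f(x)$. At $v_A$ the last piece is at least $\theta/4$ and the others are
nonpositive, so $\nabla f(v_A)=-\theta e_A/2$. Thus $v_A$ is the unique solution, the
modulus is $\theta/4$, and $LD/\alpha=4608\,k^3s^2\le\kappa$.

\textit{The choice of the instance.} When the method presents its $t$-th point $x^t$, let
$i_t$ maximize $x^t_i$ among the indices not yet used. Then $M_t(x^t)$ equals the left side
of (\ref{MASK}) at $x^t$. So $\ell_j(x^t)\le M_t(x^t)$ for all $j>t$, however the instance
is completed. For these $j$ we have $\lambda_j(x^t)=0$ and
$\ell_j(x^t)-j\varepsilon\le g(x^t)-\varepsilon$. In both cases the answer at $x^t$ depends
only on $i_1,\dots,i_t$.

If the method stops after $t-1<T$ evaluations, we treat its output as $x^t$, and then
complete the instance arbitrarily. By (\ref{MASK}), $M_T(x^t)\ge\theta$, whereas
$M_T(v_A)=0$. So the output is not the solution.
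\end{proof}

We can now prove our main result.

\begin{Theorem}\label{MAIN}
For $\kappa\ge1$ and $m\ge2$, let
$$\Theta_p:=\min\Big\{\kappa^{1/(p-1)},\ \big(\kappa\log(1+m^p/\kappa)\big)^{1/p}\Big\}.$$
Then $c\,\Theta_2\le\mathcal N_{\rm VI}(\kappa,m)\le C\,\Theta_2$ and
$c\,\Theta_3\le\mathcal N_{\min}(\kappa,m)\le C\,\Theta_3$.
\end{Theorem}

\begin{proof}
Put $u=m/\kappa^{1/p}$. By Lemma \ref{CHAR}, testing every vertex finds a solution with
$m=(\kappa u^p)^{1/p}$ evaluations. Theorems \ref{UPVI} and \ref{UPMIN} give the bound
$C(\kappa\log(e+u))^{1/p}$, and Lemma \ref{FIN} with $r=D$ gives $C\kappa^{1/(p-1)}$. Since
$\min\{u^p,\log(e+u)\}\le C\log(1+u^p)$, the upper bounds follow.

For the lower bounds, put $K=\kappa/4608$. The constant mappings $\pm\alpha$ on a segment
show that at least one evaluation is needed. So we may assume that $K\ge1$. If
$m<2K^{1/p}$, take $s=1$ and $k=\lfloor m/2\rfloor$. Then $T\ge m/3\ge\Theta_p/3$.
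Otherwise, take
$$s=\Big\lfloor\min\big\{K^{1/(p-1)},\ \log_4(2m/K^{1/p})\big\}\Big\rfloor,\qquad
k=\big\lfloor(K/s^{p-1})^{1/p}\big\rfloor.$$
Then $s,k\ge1$ and $T\ge\frac12(Ks)^{1/p}\ge c\,\Theta_p$. In both cases $k4^s/2\le m$ and
$k^ps^{p-1}\le K$, so Lemma \ref{HARD} applies.
\end{proof}

\begin{Remark}
The proof of Lemma \ref{FIN} is valid on every closed convex set. Letting $m$ grow in
Theorem \ref{MAIN}, we see that on general closed convex sets of diameter at most $D$ the
two complexities are of order $\kappa$ and $\sqrt\kappa$. The mapping in Lemma \ref{HARD}
is inverse strongly monotone and its solution is unique, so neither assumption lowers the
order of $\mathcal N_{\rm VI}$. In barycentric coordinates with the $\ell_1$ norm, this
mapping is $8$-Lipschitz with modulus $\theta^2/8$. Hence the exponent $1/2$ in Theorem
\ref{ELIM} is optimal on the standard simplex as well.
\end{Remark}

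Finally, we show that projections alone do not give the bounds (\ref{RATES}).

\begin{Theorem}\label{PROJ}
Suppose that a method is given $L,D,\alpha,m$ and a point $x_0\in X$, and can access $X$
only by calling $P_X$. Then, in the worst case, it needs at least
$c\min\{\kappa^{1/(p-1)},m\}$ evaluations and projections in total.
\end{Theorem}

\begin{proof}
As before, we may assume that $K=\kappa/4608\ge1$. Take $k=1$ and
$s=T=\min\{m-1,\lfloor K^{1/(p-1)}\rfloor\}$, and fix $x_0\in\Delta$. Answer the
projections by $P_\Delta$ and the evaluations as in Lemma \ref{HARD}. Suppose that the
method stops after fewer than $T$ calls, and complete the instance so that the output
differs from $v_A$. Let $X\subset\Delta$ be the convex hull of $x_0$, $v_A$ and the returned
projections. It has at most $T+1\le m$ vertices. Each returned projection onto $\Delta$
lies in $X$, so it is also the projection onto $X$. Hence the method gives the same output
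on $X$. But the unique solution on $X$ is still $v_A$, with the same modulus.
\end{proof}

\begin{Remark}
For the VIP with $m=\lceil\kappa\rceil\ge2$, methods based on projections need order
$\kappa$ calls, while the optimal number of evaluations is of order
$\sqrt{\kappa\log\kappa}$. Our lower bounds concern deterministic methods. We do not know
whether randomization improves (\ref{RATES}), or whether Theorem \ref{ELIM} extends to
non-unique solutions in every norm.
\end{Remark}

\begin{thebibliography}{99}

\bibitem{AAN17} S. Al-Homidan, Q. H. Ansari, L. V. Nguyen, Finite convergence analysis and
weak sharp solutions for variational inequalities, arXiv:1705.03271 (2017).

\bibitem{B74} C. Borell, Convex measures on locally convex spaces, Ark. Mat. 12 (1974),
239--252.

\bibitem{BKLLS20} S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke, Chasing nested convex
bodies nearly optimally, Proc. ACM-SIAM Symposium on Discrete Algorithms (2020).

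\bibitem{BF93} J. V. Burke, M. C. Ferris, Weak sharp minima in mathematical programming,
SIAM J. Control Optim. 31 (1993), 1340--1359.

\bibitem{GN15} C. Guzm\'an, A. Nemirovski, On lower complexity bounds for large-scale smooth
convex optimization, J. Complexity 31 (2015), 1--14.

\bibitem{H75} H. Hadwiger, Das Wills'sche Funktional, Monatsh. Math. 79 (1975), 213--221.

\bibitem{KS24} G. Kornowski, O. Shamir, The oracle complexity of simplex-based matrix games,
arXiv:2412.06990.

\bibitem{K76} G. M. Korpelevich, The extragradient method for finding saddle points and other
problems, Ekonom. i Mat. Metody 12 (1976), 747--756.

\bibitem{L15} G. Lan, Bundle-level type methods uniformly optimal for smooth and nonsmooth
convex optimization, Math. Program. 149 (2015), 1--45.

\bibitem{LGD26} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov,
D. Dvinskikh, The complexity of convex optimization with mismatched geometry,
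arXiv:2609.32910 (2026).

\bibitem{MZ98} P. Marcotte, D. Zhu, Weak sharp solutions of variational inequalities,
SIAM J. Optim. 9 (1998), 179--189.

\bibitem{MBGM26} D. Mart\'inez-Rubio, B. Bullins, C. Guzm\'an, M. Molina, Near-optimal
acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization,
arXiv:2609.21880 (2026).

\bibitem{MG26} D. Mart\'inez-Rubio, C. Guzm\'an, Stable movement for nondual Lipschitz convex
optimization: efficiency and nearly optimal oracle rates, arXiv:2609.20701 (2026).

\bibitem{MX13} S. Matsushita, L. Xu, Finite convergence of the proximal point algorithm for
variational inequality problems, Set-Valued Var. Anal. 21 (2013), 297--309.

\bibitem{M91} P. McMullen, Inequalities between intrinsic volumes, Monatsh. Math. 111 (1991),
47--53.

\bibitem{N04} A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational
inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle
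point problems, SIAM J. Optim. 15 (2004), 229--251.

\bibitem{NY83} A. S. Nemirovsky, D. B. Yudin, Problem Complexity and Method Efficiency in
Optimization, Wiley, New York, 1983.

\bibitem{N05} Yu. Nesterov, Smooth minimization of non-smooth functions, Math. Program. 103
(2005), 127--152.

\bibitem{XZ05} N. Xiu, J. Zhang, On finite convergence of proximal point algorithms for
variational inequalities, J. Math. Anal. Appl. 312 (2005), 148--158.

\end{thebibliography}

\end{document}
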